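# Approximating the capacitated power dominating set problem: a polylogarithmic ratio for planar networks and a polylogarithmic lower bound in general

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacitated power dominating set problem asks for the fewest measurement devices, each with $k$ channels, that monitor a power network. It contains zero forcing ($k=0$) and power domination on graphs of bounded degree. Even on planar graphs, the best published approximation ratio for these two problems is $O(\sqrt n)$. We give a deterministic quasi-polynomial-time algorithm with ratio $O((k+1)\log^2 n)$ for planar networks with arbitrary zero-injection vertices. For general networks and $k\le 2^{(\log n)^{1-\varepsilon}}$, we prove that the ratio $(k+1)^{1-\varepsilon}(\log n)^{1/2-\varepsilon}$ cannot be achieved in quasi-polynomial time, unless all of NP can be decided in that time. The factor $(\log n)^{1/2-\varepsilon}$ persists on bipartite graphs of maximum degree four. It also limits the strength of every efficiently solvable relaxation.

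## 1 Introduction

An electric power network is monitored by placing phasor measurement units (PMUs) at some buses and deducing the state of the others. Minimizing the number of PMUs is the power dominating set problem (PDS) of Haynes et al. (2002). In the capacitated version (CPDS), a PMU observes at most $k$ neighbors directly. The case $k=0$ is zero forcing.

Lucci, Delle Donne and Escalante (2026) describe the solutions of CPDS through the precedences that propagations impose, which must be acyclic. They obtain integer programs that perform well on benchmark networks, and they propose stronger inequalities and decomposition techniques as next steps. This raises two questions. Can a decomposition of the network guarantee solutions close to the optimum? How strong can an efficiently computable lower bound be?

Aazami and Stilp (2007) gave an $O(\sqrt n)$-approximation for planar PDS and showed that their method cannot do better. Cameron et al. (2024) approximate zero forcing within the width of a given path decomposition plus one, which again yields $O(\sqrt n)$ on planar graphs. On the negative side, Aazami and Stilp proved hardness within $2^{\log^{1-\varepsilon}n}$ for PDS. Their reduction needs a PMU with polynomially many channels, so it does not apply to small capacities. Cazals et al. (2019) give hardness results for cubic graphs, and Göttlicher et al. (2026) classify the parameterized complexity of many variants. We know of no inapproximability factor that grows with $n$ for a fixed capacity.

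Our starting point is that propagations form chains, so a solution is an acyclic flow with few sources and sinks. A recursive algorithm that pays for every chain crossing a cut may pay for the same chain very many times. We show that, if the way an optimal solution divides the boundary of a region is known, then a minimum cut errs only in proportion to the sources and sinks *inside* that region. In the plane there are few such divisions to try. Our lower bound goes in the opposite direction: in a high-dimensional grid, the same chains can serve many copies of a hard instance.

Several tools are borrowed. Balanced orders were studied by Biedl et al. (2005). Lemma 3 adapts the planar cut algorithm of Park and Phillips (1993) and the recursive layouts of Leighton and Rao (1999). Counting cuts of terminals on few faces is familiar from planar sparsifiers (Krauthgamer and Rika, 2020). The lower bound uses dispersers as in Umans (1999), the polynomial argument for line percolation (Balister et al., 2014), LT codes (Luby, 2002), and the reversal of forcing chains (Barioli et al., 2010). Simulations of monotone rules by propagation appear in Bläsius and Göttlicher (2024). We prove the versions that we need.

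Section 2 defines the problem, and Section 3 develops the structure of balanced orders. Section 4 presents the algorithm, Section 5 the lower bound, and Section 6 the open questions. Our contributions are the following.

- Planar CPDS has an $O((k+1)\log^2 n)$-approximation in time $n^{O(\log^3 n)}$ (Theorem 1). The ratio is $O(\log^2 n)$ for planar zero forcing and for planar PDS with bounded degree.
- General CPDS is hard to approximate within $(k+1)^{1-\varepsilon}(\log n)^{1/2-\varepsilon}$ (Theorem 2).
- Under the same complexity assumption, no efficiently solvable relaxation has integrality gap at most $(\log n)^{1/2-\varepsilon}$, even for maximum degree four (Corollary 1).

## 2 Capacitated power dominating set problem

We follow the notation of Lucci et al. Let $G=(V,E)$ be a simple graph and let $V_P\subseteq V$ be its zero-injection vertices. A *$k$-capacitated function* $\rho$ assigns to each vertex $u$ of a set $S_\rho$ a subset $\rho(u)\subseteq N(u)$ of size at most $k$. The monitored set $M(\rho)$ is the smallest set closed under two rules.

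- **Domination.** Each $u\in S_\rho$ is monitored, together with $\rho(u)$.
- **Propagation.** If $u\in V_P$, $v\in N(u)$ and $N[u]\setminus\{v\}$ is monitored, then $v$ is monitored.

**CPDS**
**Instance:** $G$, $V_P$ and an integer $k\ge0$.
**Goal:** Minimize $|S_\rho|$ over the $k$-capacitated functions with $M(\rho)=V$.

The optimum is $\gamma_k(G,V_P)$, or $\gamma_k(G)$ when $V_P=V$. We write $Z(G)=\gamma_0(G)$, and $\gamma_P(G)$ for unlimited capacity. Logarithms are binary unless written $\ln$, and $\mathrm{QP}=\mathrm{DTIME}(2^{(\log n)^{O(1)}})$.

### 2.1 Propagations and chains

Start from a monitored set $S$ and monitor one new vertex per propagation, until all of $V$ is monitored. Every vertex propagates at most once, so exactly $|S|$ vertices never propagate.

**Remark 1.** The following facts are immediate.

1. The vertices monitored by domination form a solution of capacity zero. Hence $\gamma_k(G,V_P)\le\gamma_0(G,V_P)\le(k+1)\gamma_k(G,V_P)$.
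2. Both $Z(G)$ and $|V\setminus V_P|$ are at most $\gamma_0(G,V_P)$.
3. A zero forcing set becomes a solution for $(G,V_P)$ after adding at most $|V\setminus V_P|$ vertices, namely the targets of the propagations made outside $V_P$.
4. A leaf belongs to $S$ or never propagates. Hence $G$ has at most $2Z(G)$ leaves.

## 3 Balanced orders

An order of the vertices of a loopless multigraph $H$ directs every edge from its earlier end to its later end. Let $b(x)$ be the outdegree of $x$ minus its indegree.

**Definition 1.** The *imbalance* of the order is $\sum_x|b(x)|$. Its minimum over all orders is $\beta(H)$.

### 3.1 From propagations to orders

Let $G$ be a connected plane graph with at least three vertices. Its *medial graph* $H$ has vertex set $E$. For every vertex $v$ of degree at least two, $H$ contains a cycle $C_v$ through the edges at $v$ in their cyclic order. For degree two, this cycle consists of two parallel edges. The multigraph $H$ is connected, plane and loopless, and has maximum degree at most four. The cycles $C_v$ bound distinct faces.

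Given an order of $H$, let $s_v$ be the number of local minima on $C_v$, which equals the number of local maxima. Put $\sigma=\sum_v(s_v-1)$. Let $z$ be the total number of sources and sinks of $H$.

**Lemma 1.** $\sigma\le z$.

*Proof.* There are $2|E(H)|$ corners in the embedding. Call a corner *extreme* if its two edges both enter or both leave its vertex. A vertex that is neither a source nor a sink has at least two non-extreme corners. Every face has at least two extreme corners, at its earliest and latest vertices, and the face bounded by $C_v$ has $2s_v$. If $H$ has $f$ faces, then
$$2|E(H)|\ge 2(|V(H)|-z)+2f+2\sigma .$$
Euler's formula gives the claim. ∎

**Proposition 1.** We have $\beta(H)\le56\,Z(G)$. Conversely, an order of $H$ with imbalance $\beta$ yields, in polynomial time, a zero forcing set of $G$ of size at most $3\beta+4Z(G)$.

*Proof.* Let $S$ be a zero forcing set of size $Z=Z(G)$. Number the vertices as they become monitored, with $S$ first. Each edge is a *back edge* of its later end. List the back edges of the first vertex, then those of the second, and so on.

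Among the back edges of $v$, list first the edge along which $v$ receives its propagation, or an arbitrary one if $v\in S$. Call it $e_v$. If $v$ propagates, then $C_v$ consists of two paths from $e_v$ to the edge of that propagation. In this case, list the back edges so that they increase along both paths. Otherwise list them in cyclic order, starting at $e_v$. Every back edge of $v$ now has a later neighbor on $C_v$, with at most one exception when $v$ does not propagate. Thus $H$ has at most $Z$ sinks.

If $u$ propagates to $v$, then $uv$ is the last edge at $u$ and the first edge at $v$. Call an edge *special* if it meets a leaf, is first at a vertex of $S$, or is last at a vertex that does not propagate. There are at most $4Z$ special edges. Every other edge is of one of two kinds:

- it carries a propagation, and then it has $b=0$;
- it is neither first nor last at either of its ends.

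A source of the second kind is a non-global local minimum on two cycles. Lemma 1 therefore gives $\sigma\le Z+4Z+\sigma/2$, so $\sigma\le10Z$. Each special edge contributes at most $4$ to the imbalance. The rest comes from the $2\sigma$ non-global local extrema, each contributing at most $2$. The imbalance is at most $16Z+4\sigma\le56Z$.

For the converse, consider a vertex $v$ and its first edge $uv$. Put $v$ in $S$ unless $u$ has degree at least two and $uv$ is the last edge at $u$. If $v\notin S$, every vertex of $N[u]\setminus\{v\}$ has its first edge before $uv$. By induction along the order, $S$ is a zero forcing set.

It remains to count the vertices $v\in S$. For at most $4Z$ of them, $u$ or $v$ is a leaf. For at most $2\beta$ of them, $b(uv)\ne0$. For the others, $uv$ is a local minimum of $C_v$ with $b(uv)=0$, so it is a non-global local maximum of $C_u$. There are at most $\sigma\le z\le\beta$ of these. ∎

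### 3.2 Splitting an order into connected parts

**Definition 2.** A partition $(P,Q)$ of an ordered multigraph is *aligned* if there are prefixes $X_1,X_2$ such that every edge $pq$ with $p\in P$ and $q\in Q$ satisfies $p\in X_i$ and $q\notin X_i$ for some $i$.

In particular, all edges of an aligned partition are directed from $P$ to $Q$.

**Lemma 2.** Every ordered connected multigraph $H$ with $m\ge2$ vertices and maximum degree at most four has an aligned partition into two connected sets, each of size at least $m/100$. It can be found in polynomial time.

*Proof.* Call a connected set $C$ *usable* if it forms an aligned partition with its complement, in either order. Every component of a prefix is usable. If $C$ is usable and $D$ is a component of $H-C$, then $D$ and its complement are connected and form an aligned partition in some order. So it suffices to find such a $D$ with $\mu\le|D|\le m-\mu$, where $\mu=m/100$.

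For $m\le100$, let $C$ consist of the first vertex. Now let $m>100$, and suppose that every such $D$ is *small* ($|D|<\mu$) or *large* ($|D|>m-\mu$).

Take the shortest prefix $X$ having a component $C$ for which $H-C$ has no large component. The last vertex $x$ of $X$ lies in $C$. Let $C_1,\dots,C_j$, with $j\le4$, be the components of $C-x$. By the choice of $X$, each $H-C_i$ has a large component.

Call the components of $H-C$ *lobes*. They are all small, and at most four are adjacent to $x$. The set $C_i$ and the lobes adjacent only to $C_i$ lie outside the large component of $H-C_i$. Together they have fewer than $\mu$ vertices. Hence the lobes adjacent to at least two of the sets $C_i$ contain more than $m-8\mu-1>91\mu$ vertices. We may assume that the lobes adjacent to $C_1$ contain at least $\mu$ vertices.

Start from the union of the lobes. Add $x$, and then the vertices of $C_1$ from last to first. Stop when some component $F$ has at least $\mu$ vertices. Then $|F|<4\mu+1<5\mu$.

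The vertices not yet added are those of $C_2,\dots,C_j$ and of $C_1\cap X'$, for a prefix $X'\subseteq X-x$. An edge from one of $C_2,\dots,C_j$ to $F$ leaves the prefix $X-x$. An edge from $C_1\cap X'$ to $F$ leaves $X'$. Thus $F$ is usable.

More than $86\mu$ vertices lie in lobes that are disjoint from $F$ and adjacent to one of $C_2,\dots,C_j$. So $H-F$ has a component of size between $28\mu$ and $m-\mu$, a contradiction. The argument examines only polynomially many explicit sets, so it is also an algorithm. ∎

### 3.3 Orders of small width

The *width* of an order of a digraph is the largest number of arcs that enter a prefix.

**Lemma 3.** If a planar digraph on $m$ vertices has an order of width at most $w$, then an order of width at most $3w(1+\ln m)$ can be found in polynomial time, without knowing $w$.

*Proof.* Consider the subgraph induced by a set $W$ of $r\ge2$ vertices. We first show how to find a nonempty $Y\subsetneq W$ minimizing
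$$\frac{\text{number of arcs from }W\setminus Y\text{ to }Y}{\min(|Y|,r-|Y|)}.\tag{1}$$
If the subgraph is disconnected, take a component.

Otherwise, use a spanning tree to choose an antisymmetric flow with values in $\mathbb Z_r$ and net outflow $1$ at every vertex. For each edge and each direction $(u,v)$ of traversing it, label the corresponding dual dart with the flow from $u$ to $v$. Give this dart cost $1$ if the arc is directed from $v$ to $u$, and cost $0$ otherwise. Write $\|a\|$ for the distance from $a$ to $0$ in $\mathbb Z_r$.

For the darts leaving $Y$, the quotient of the total cost by $\|\text{total label}\|$ equals (1). These darts decompose into simple dual cycles, and so does every closed dual walk. Conversely, every simple dual cycle with nonzero label comes from some $Y$. Since $\|\cdot\|$ is subadditive, the minimum of (1) equals the minimum quotient over closed dual walks with nonzero label. Shortest paths in the product of the dual with $\mathbb Z_r$ find an optimal walk, and one of its simple cycles gives $Y$.

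Now place $Y$ before $W\setminus Y$ and recurse in both sets. The first $\lfloor r/2\rfloor$ vertices of $W$ in the assumed order show that (1) is at most $3w/r$.

An arc entering a prefix of the final order was cut when splitting a set that meets both the prefix and its complement. These sets are nested. Let $r_0>\dots>r_t$ be their sizes, and put $r_{t+1}=0$. The smaller side of the $i$th split has size at most $r_i-r_{i+1}$. The number of arcs entering the prefix is therefore at most
$$3w\sum_i\frac{r_i-r_{i+1}}{r_i}\le3w(1+\ln m).\qquad ∎$$

## 4 An approximation algorithm for planar networks

Until Theorem 1, $H$ is a connected loopless plane multigraph with $n\ge2$ vertices and maximum degree at most four. For the analysis, fix an optimal order, its orientation $D^*$, and its values $b(x)$. For $U\subseteq V(H)$, put
$$b(U)=\sum_{x\in U}b(x),\qquad\tau(U)=\sum_{x\in U}|b(x)|.$$
Thus $\tau(V(H))=\beta(H)$. Let $d=\lceil\log n/\log(100/99)\rceil$.

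### 4.1 Pieces and traces

A *piece* is a set $U$ inducing a connected subgraph. Its *holes* are the components of $H-U$, and $\partial U$ is the set of edges with exactly one end in $U$. The *trace* of $X\subseteq U$ is the set of edges of $\partial U$ with an end in $X$.

Contracting a hole to a vertex gives a cyclic order on the edges that join it to $U$. Let $\mathcal A(U)$ consist of the sets $A\subseteq\partial U$ for which membership in $A$ changes at most $2d+2$ times around each hole. If $U$ has $h$ holes, then $|\mathcal A(U)|\le n^{O(hd)}$.

**Lemma 4.** Every piece $U$ has an order that agrees with $D^*$ on $H[U]$ and in which the trace of every prefix belongs to $\mathcal A(U)$.

*Proof.* Apply Lemma 2 to the optimal order restricted to $U$. Place $P$ before $Q$ and recurse in both. The resulting order agrees with $D^*$, and the recursion has depth at most $d$. So, for any prefix, $U$ is a disjoint union of at most $d+1$ connected sets, each inside or outside that prefix.

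Contract a hole, and label each of its edges by the set containing the other end. Two labels cannot alternate as $abab$ in the cyclic order. Otherwise two cycles would share only the contracted vertex and cross there. A sequence on $r$ labels with no such alternation has at most $2r-1$ constant blocks, which proves the claim. ∎

For $A\subseteq\partial U$, form a graph $H_A$ from $H[U]$ and the edges of $\partial U$. The outer ends of the edges in $A$ are replaced by a new vertex $s$, and the other outer ends by a new vertex $t$. For $Y\subseteq U$, let $c_A(Y)$ be the number of edges of $H_A$ with exactly one end in $Y\cup\{s\}$. Let $i_A(Y)$ count those that $D^*$ directs into $Y\cup\{s\}$.

For $A\subseteq A'$, checking each edge gives
$$c_A(Y\cap Y')+c_{A'}(Y\cup Y')\le c_A(Y)+c_{A'}(Y').$$
Hence $c_A$ has a unique minimal minimizer $Y(A)$, and $Y(A)\subseteq Y(A')$. This set is found by a minimum cut computation.

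The next lemma is the reason errors do not accumulate. Its bound does not depend on $|\partial U|$, or on any mistakes made when $U$ was cut out.

**Lemma 5.** If $A$ is the trace of a prefix $X$ of the order in Lemma 4, then $i_A(Y(A))\le\tau(U)/2$.

*Proof.* Let $b_s$ be the outdegree minus the indegree of $s$ under $D^*$. For every $Y\subseteq U$ we have $c_A(Y)-2i_A(Y)=b_s+b(Y)$. Moreover, $i_A(X)=0$. For $Y=Y(A)$ it follows that
$$2i_A(Y)=c_A(Y)-c_A(X)+b(X)-b(Y)\le\tau(U).\qquad ∎$$

### 4.2 The recursive procedure

The procedure receives a piece $U$ and an orientation $o$ of $\partial U$. The *cost* of an order of $U$ is the sum, over $x\in U$, of the absolute difference between outdegree and indegree. Here the edges of $\partial U$ are directed by $o$.

**Algorithm 1.** $\mathrm{Order}(U,o)$

If $|U|=1$, return its vertex. Otherwise perform the steps below for every *guess*, and return the cheapest order found. A guess consists of sets $A\subseteq A'$ in $\mathcal A(U)$ with $|A'\setminus A|\le4$, and an orientation of $A'\setminus A$.

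1. Put $Y=Y(A)$ and $Y'=Y(A')$. If $\partial U=\emptyset$, put $Y=\emptyset$ and $Y'=U$ instead. Discard the guess unless $|Y|\le|U|/2<|Y'|$.
2. List the components of $Y$, then those of $Y'\setminus Y$, and then those of $U\setminus Y'$.
3. If a component $K$ of $Y'\setminus Y$ has more than $|U|/2$ vertices, split it as follows.
   - (a) Orient $\partial K$ provisionally. Edges in $A$ and edges from $Y$ enter $K$. Edges in $A'\setminus A$ follow the guess. All other edges leave $K$.
   - (b) Find an orientation $D$ of $H[K]$, with cycles allowed, that minimizes $\sum_{x\in K}|\text{outdegree}-\text{indegree}|$, counting the provisional directions.
   - (c) Order $D$ by Lemma 3. Apply Lemma 2 to $H[K]$ with this order, and replace $K$ in the list by $P,Q$.
4. Direct the edges between listed sets according to the list, and keep $o$ on $\partial U$. Order each listed set recursively and concatenate the results.

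Step 3(b) is a minimum cost flow problem, because each edge chooses its head and the cost at a vertex is convex in its indegree.

**Lemma 6.** For every guess that is not discarded, each listed set has at most $0.99|U|$ vertices and at most one hole more than $U$. For some such guess, the list directs at most $25(1+\ln n)\tau(U)$ edges against $D^*$.

*Proof.* The size bound follows from step 1 and Lemma 2.

*Holes.* Suppose $\partial U\neq\emptyset$. Every component of $Y$, $U\setminus Y$, $Y'$ or $U\setminus Y'$ meets an edge of $\partial U$. Otherwise, moving it to the other side would decrease a minimum cut, since $H[U]$ is connected.

Let $W$ be listed in step 2. We claim that every vertex of $U\setminus W$ reaches a hole of $U$ while avoiding $W$. If $W$ is a component of $Y$ or of $U\setminus Y'$, this follows directly from the previous paragraph. If $W$ is a component of $Y'\setminus Y$, note also that every other component of $Y'\setminus Y$ is adjacent to $Y$ or to $U\setminus Y'$. So every hole of $W$ contains a hole of $U$.

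If $\partial U=\emptyset$, step 2 lists only $U$. In both cases step 3 adds at most one hole, because $P$ and $Q$ are connected.

*A good guess.* Write $\tau=\tau(U)$. If $\partial U\ne\emptyset$, take the traces of the prefixes in Lemma 4. Consecutive traces differ in at most four edges, and the corresponding sets $Y(A)$ increase from $\emptyset$ to $U$. Choose consecutive traces $A,A'$ that pass the test in step 1, and orient $A'\setminus A$ as in $D^*$. Lemma 5 gives
$$i_A(Y)+i_{A'}(Y')\le\tau.\tag{2}$$
This also holds when $\partial U=\emptyset$. The left side of (2) counts every edge that the list of step 2 directs against $D^*$. It also counts every provisional direction in step 3(a) that differs from $D^*$.

Consequently, the restriction of $D^*$ has value at most $3\tau$ in step 3(b), and so does $D$. Within $H[K]$, the vectors of outdegree minus indegree for $D$ and $D^*$ are thus at $\ell_1$-distance at most $6\tau$. It follows that, for every $X\subseteq K$, the numbers of arcs from $K\setminus X$ to $X$ in the two orientations differ by at most $3\tau$.

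The optimal order therefore has width at most $3\tau$ in $D$. By Lemma 3, each prefix of the order computed in step 3(c) is entered by at most $9\tau(1+\ln n)+3\tau$ arcs of $D^*$ within $H[K]$. Since $(P,Q)$ is aligned, at most twice this many arcs of $D^*$ go from $Q$ to $P$. Adding (2) gives the bound. ∎

**Proposition 2.** Applied to $V(H)$, Algorithm 1 runs in time $n^{O(\log^3n)}$ and returns an order of imbalance $O(\log^2n)\,\beta(H)$.

*Proof.* By Lemma 6, the recursion has depth at most $d$, and every piece has at most $d$ holes. Each call thus tries $n^{O(\log^2n)}$ guesses. Each guess takes polynomial work and makes at most $n$ recursive calls. This gives the running time.

Let $e(o)$ be the number of edges of $\partial U$ on which $o$ differs from $D^*$. We claim that, if $|U|\le(100/99)^j$, the returned cost is at most
$$\bigl(1+100j(1+\ln n)\bigr)\tau(U)+2e(o).$$
This is clear for a single vertex. Otherwise take the good guess of Lemma 6 and sum the inductive bounds for the listed sets. Their values of $\tau$ add up to $\tau(U)$. Each old disagreement appears in one listed set, and each new disagreement appears in two. The new ones add at most $100(1+\ln n)\tau(U)$, as required. Now take $U=V(H)$ and $j=d$. ∎

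**Theorem 1.** There is a deterministic algorithm that, given a planar graph $G$ on $n$ vertices, a set $V_P$ and a capacity $k$, runs in time $n^{O(\log^3n)}$ and returns a feasible $\rho$ with
$$|S_\rho|=O\bigl((k+1)\log^2n\bigr)\,\gamma_k(G,V_P).$$

*Proof.* Treat the components separately, and solve those with at most two vertices directly. For the others, the medial graph has $O(n)$ vertices. Propositions 1 and 2 give a zero forcing set of size $O(\log^2n)Z(G)$. Remark 1 turns it into a solution of size $O(\log^2n)\gamma_0(G,V_P)$, and $\gamma_0\le(k+1)\gamma_k$. ∎

## 5 Hardness of approximation

We use the following form of the PCP and parallel repetition theorems (Arora et al., 1998; Raz, 1998).

> There is a constant $c$ such that, for each fixed $s\in(0,1/2]$, 3-SAT reduces in polynomial time to systems of binary constraints over an alphabet of size $a$, where $2\le a\le s^{-c}$. Each constraint involves two distinct vertices and allows at least one pair of labels. A satisfiable formula gives a satisfiable system. An unsatisfiable formula gives a system in which every labeling satisfies at most a fraction $s$ of the constraints.

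We discard vertices that lie in no constraint. The reduction passes through monotone rules, then equations, and finally graphs.

### 5.1 Rule systems

A *rule system* consists of a finite set $W$ and rules $T\to w$, where $\emptyset\ne T\subseteq W\setminus\{w\}$. Once $T$ is known, the *head* $w$ becomes known. We require every element to be the head of some rule. A set is *generating* if it makes all of $W$ known. Let $R$ be the number of rules and $h$ the minimum size of a generating set.

**Lemma 7.** For each $\delta\in(0,1)$ there is a constant $C$ with the following property. Given a 3-CNF formula $\phi$ and $t\ge1$, one can compute in time $|\phi|^{O(t)}$ a rule system and a number $\Lambda$ with $R\le Ct\Lambda$, such that

- $h\le\delta^t\Lambda$ if $\phi$ is satisfiable;
- $h\ge8^{-t}\Lambda$ otherwise.

*Proof.* Choose a multiple $\ell$ of four, and apply the quoted theorem with $s=1/(4\ell^2)$. For large $\ell$, the number $r=\lceil\log a\rceil+2$ is at most $\delta\ell$.

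Assign to each label $x$ a nonempty set $B_x\subseteq[\ell]$ of size at most $r$, so that every subset of $[\ell]$ of size at most $\ell/2$ contains $B_x$ for fewer than $\ell$ labels. Drawing $r$ random elements for each label fails with probability at most $2^\ell a^\ell2^{-r\ell}<1$, so such sets exist. They do not depend on $\phi$.

*Construction.* Let $\Gamma$ be the set of constraints. Let $\Pi$ be the set of triples $(v,e,j)$ with $e\in\Gamma$, $v$ an end of $e$, and $j\in[\ell]$. Put $p=|\Pi|=2\ell|\Gamma|$ and $\Lambda=p^t$. For a vertex $v$ and a label $x$, put
$$T(v,x)=\{(v,e,j):e\ni v,\ j\in B_x\}.$$
The elements of the system are the points of $\Pi^t$ and a *gate* $(\lambda,e,j)$ for every axis-parallel line $\lambda$, every $e\in\Gamma$ and every $j\in[\ell]$. Identify the points of $\lambda$ with $\Pi$. The rules of $\lambda$ are:

1. $T(u,x)\cup T(v,y)\to(\lambda,e,j)$, for each pair $(x,y)$ allowed by $e=uv$;
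2. the set of all gates of $\lambda$ implies each point of $\lambda$.

There are at most $tp^{t-1}(a^2p/2+p)\le a^2t\Lambda$ rules.

*Satisfiable case.* Let $T$ be the union of the sets $T(v,x_v)$ for a satisfying labeling. Then $|T|\le\delta p$, and a line on which $T$ is known becomes entirely known, together with its gates. So $T^t$ is generating, by filling one coordinate at a time.

*Unsatisfiable case.* Put $\theta=p/8=\ell|\Gamma|/4$. We claim that, while fewer than $\theta$ points of a line are known, at least $\theta$ of its gates have no applicable rule.

Call $v$ *heavy* if, for every $e\ni v$, more than $\ell/2$ of the points $(v,e,\cdot)$ are known. The degrees of the heavy vertices sum to at most $|\Gamma|/2$. So at least $|\Gamma|/2$ constraints have no heavy end. A vertex $v$ that is not heavy has fewer than $\ell$ labels $x$ with $T(v,x)$ known. Choosing among these labels at random shows that at most $s\ell^2|\Gamma|=|\Gamma|/4$ of those constraints have an applicable rule. The remaining ones give at least $\theta$ gates, proving the claim.

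Let $S$ be generating. Form $S'$ from the points of $S$ by adding $\theta$ points of every line that has at least $\theta$ gates in $S$. Then $|S'|\le|S|$.

Identify $\Pi$ with $[p]$. If $|S'|<\theta^t$, some nonzero real polynomial of degree less than $\theta$ in each variable vanishes on $S'$. By induction, it vanishes on every known point. Indeed, when a rule of type 2 is applied, the claim shows that its line has $\theta$ known points or $\theta$ gates in $S$. In either case the polynomial has $\theta$ zeros on the line, so it vanishes on the whole line. Hence it vanishes on $[p]^t$, which is impossible. Thus $|S|\ge\theta^t=8^{-t}\Lambda$. ∎

### 5.2 Equation systems

An *equation system* consists of a set $X$ of variables and a family $\mathcal E$ of subsets of $X$, called equations. When all but one variable of an equation are known, the last one becomes known. A set is *solving* if it makes all of $X$ known.

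In the final graph, every unused equation will have to be paid for. A direct simulation of a rule system leaves too many equations unused. We will recycle them between copies of the system, by means of the following version of an LT code.

**Lemma 8.** Let $1\le K\le L$ and $\pi\in[0,1]$ satisfy $|K-\pi L|\le1$. Let $J$ contain each $i\in[L]$ independently with probability $\pi$. There are sets $Q_1,\dots,Q_L\subseteq[K]$ such that the minimum size of a solving set of $([K],(Q_i)_{i\in J})$ has expectation at most $4\sqrt L(1+\ln L)$.

*Proof.* A *random equation* has size $1$ with probability $1/K$, and size $d\in\{2,\dots,K\}$ with probability $1/(d(d-1))$. Given its size, it is uniform. First take a Poisson number of independent random equations, with mean $K$. The multiplicities of the different subsets are then independent Poisson variables.

We list the variables as $x_1,\dots,x_K$ adaptively. At stage $j=0,\dots,K-1$, reveal the equations that for the first time have exactly one variable outside $\{x_1,\dots,x_j\}$, and mark that variable. Choose $x_{j+1}$ among the marked unlisted variables. If there is none, choose any unlisted variable and put it in the solving set.

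At stage $j\ge1$, the sets that can mark a given unlisted variable $y$ consist of $x_j$, $y$ and a subset of $\{x_1,\dots,x_{j-1}\}$. None of them was inspected before. Given the past, their number is Poisson with mean
$$\sum_{d=2}^{j+1}\frac{K\binom{j-1}{d-2}}{d(d-1)\binom Kd}=\frac1{K-1}\sum_{i=0}^{j-1}\frac{\binom{j-1}i}{\binom{K-2}i}=\frac1{K-j}.$$
The same value holds for $j=0$. So, given the past, the number $\xi_j$ of revealed equations is Poisson with mean $1$.

Let $r_j$ count the marked unlisted variables before stage $j$, and let $\eta_j\le\xi_j$ count the new marks. Then $r_{j+1}=\max(r_j+\eta_j-1,0)$. Hence $\mathbb E r_{j+1}^2\le\mathbb Er_j^2+1$, and so $\mathbb Er_j\le\sqrt K$. With $u=K-j$,
$$\mathbb E[\eta_j\mid\text{past}]=(u-r_j)(1-e^{-1/u})\ge1-\frac{r_j+1/2}{u}.$$
The solving set has size $K-\sum_j\eta_j$, whose expectation is at most $(\sqrt K+1/2)(1+\ln K)$.

Adding or deleting one equation changes the optimum by at most one. Replacing the Poisson number of equations by $|J|$ therefore adds at most $\sqrt K+1+\sqrt L/2$ in expectation. The stated bound holds on average over independent random $Q_1,\dots,Q_L$, and hence for some choice. ∎

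**Lemma 9.** Given a rule system and $L\ge1$, put $B=LR^{L-1}$. In time $R^{O(L)}2^{O(L^2)}$ one can construct an equation system of size $R^{O(L)}$, with a designated set of *core* variables, such that:

1. $|\mathcal E|\le|X|$, every equation has at most three variables, and every variable lies in at most three equations;
2. every solving set contains at least $Bh$ core variables;
3. some solving set has at most $Bh$ core variables and at most $4BR(1+\ln L)/\sqrt L$ other variables.

*Proof.* Put $\pi=1-|W|/R$ and $K=\lfloor\pi L\rfloor+1$. Find the sets of Lemma 8 by exhaustive search. Number the rules and consider the grid $[R]^L$, which has $B$ axis-parallel lines.

*Construction.* Every point $a$ has $K$ *hidden* variables and $L$ *ports* $p_{a,1},\dots,p_{a,L}$. For each $i$, it has an equation consisting of $p_{a,i}$ and the hidden variables indexed by $Q_i$. The port $p_{a,i}$ is assigned to rule $a_i$ on the line through $a$ in direction $i$.

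Every line has two core variables $w',w''$ and an equation $\{w',w''\}$ for each $w\in W$. For each rule $T\to w$, the line has an equation consisting of the assigned port, $w'$, and both copies of every element of $T$. Counting gives
$$|X|-|\mathcal E|=|W|B+KR^L-RB=R^L(K-\pi L)\ge0.$$

*Property 2.* Suppose a set contains fewer than $h$ core variables of some line. The corresponding elements of $W$ leave a nonempty set $F$ ungenerated. The two copies of $F$ on that line meet no equation in exactly one variable. Indeed, a rule whose body meets $F$ contributes at least two, and any other rule has its head outside $F$. So these variables never become known.

*Property 3.* Fix a derivation from a minimum generating set $S$. Choose a set $I$ of $|W|$ rules, one for each head, containing the rules of that derivation. Give weight $-1$ to the rules in $I$ and $+1$ to the others.

The *time* of a point is the sum of the weights of its coordinates. The time of a line is the sum over its $L-1$ fixed coordinates. So a point $a$ precedes its line in direction $i$ if $a_i\in I$, and follows it otherwise. Process the points and lines in order of time.

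- At a line, the ports of the rules in $I$ are known. Add $w'$ to the solving set for each $w\in S$. The derivation determines all core variables of the line, and the remaining equations then determine its other ports.
- At a point $a$, the ports indexed by $J=\{i:a_i\notin I\}$ are known. Add a minimum solving set of $([K],(Q_i)_{i\in J})$. This determines the hidden variables, and then the other ports.

For a uniformly random point, $J$ is distributed as in Lemma 8. The points thus contribute at most $4R^L\sqrt L(1+\ln L)=4BR(1+\ln L)/\sqrt L$ variables.

*Degrees.* If a variable $x$ lies in at least four equations, move two occurrences to a new variable $y$ and add the equation $\{x,y\}$. If an equation $e$ has at least four variables, partition it into $e_1,e_2$ with $|e_2|=2$, and replace it by $e_1\cup\{y\}$ and $e_2\cup\{y\}$ for a new $y$. Declare all new variables core. These operations preserve $|X|-|\mathcal E|$ and all old solving sets. After polynomially many steps, property 1 holds.

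To preserve property 2, we convert a new solving set into an old one with no more core variables. For the first operation, replace $y$ by $x$ if $y$ is present. For the second, suppose first that $y$ is present. Replace it by the first variable derived from either half, or drop it if neither half is used. That half is then entirely known, so a later use of the other half is a valid use of $e$. If $y$ is absent, it is derived from an entirely known half, and the same conclusion holds. ∎

### 5.3 From equations to networks

Take the system of Lemma 9 and put $m=|\mathcal E|$. Build $G_0$ from $2m$ copies of its variable–equation incidence graph, called *layers*. For $j\le m$, join the two copies of each variable in layers $2j-1$ and $2j$. For $j<m$, join the two copies of each equation in layers $2j$ and $2j+1$. The graph $G_0$ is bipartite and has maximum degree at most four.

Obtain $G_q$ by adding $q$ vertices, each adjacent to every vertex of $G_0$ except the copies of core variables.

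**Lemma 10.**

1. If every solving set has at least $\alpha$ core variables, then $\gamma_P(G_q)\ge m\alpha/5$ for all $q\ge0$.
2. Suppose a solving set has at most $\alpha$ core variables and at most $\alpha'$ others. Put $z=m(1+2\alpha+2\alpha')$. Then $Z(G_0)\le z$, and $\gamma_k(G_q)\le m\alpha+q$ whenever $qk\ge z$.

*Proof.* Let $T$ be a power dominating set and fix $j\le m$. Take all non-core variables, together with the core variables that have a copy in $N[T]$ in layer $2j-1$ or $2j$. Suppose this set is not solving. The variables left unknown form a nonempty set $F$ of core variables that meets no equation in exactly one variable.

The copies of $F$ in the two layers avoid $N[T]$, and no outside vertex has exactly one neighbor among them. They can never be monitored, a contradiction. Summing over $j$, the set $N[T]$ contains at least $m\alpha$ copies of core variables. Every closed neighborhood contains at most five, which proves part 1.

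For part 2, let $S$ be the solving set, and let the equations $e_1,\dots,e_r$ determine $x_1,\dots,x_r$ in this order. There are $|\mathcal E|-|X|+|S|\le|S|$ unused equations. Select all equation vertices of layer 1, the set $S$ in each odd layer, and the unused equations in each even layer. This selects at most $z$ vertices.

Suppose that the layers before $2j-1$ are monitored, and so are the equation vertices of layer $2j-1$. Propagation continues as follows.

1. In layer $2j-1$, the vertex $e_i$ propagates to $x_i$ for $i=1,\dots,r$.
2. Every variable propagates to its copy in layer $2j$.
3. In layer $2j$, the vertex $x_i$ propagates to $e_i$ for $i=r,\dots,1$. This is valid because $x_i$ lies in none of $e_1,\dots,e_{i-1}$.
4. If $j<m$, every equation vertex propagates to its copy in layer $2j+1$.

Thus $Z(G_0)\le z$. In $G_q$, place PMUs at the $q$ new vertices and at the selected copies of core variables. The $qk$ channels of the new vertices cover all other selected vertices, and the same propagations apply. ∎

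**Theorem 2.** Fix $\varepsilon\in(0,1/2)$ and assume $\mathrm{NP}\not\subseteq\mathrm{QP}$. No deterministic quasi-polynomial-time algorithm estimates the optimum within the following factors on $n$-vertex graphs, even when $V_P=V$.

1. The factor $(k+1)^{1-\varepsilon}(\log n)^{1/2-\varepsilon}$ for CPDS with capacity $k=k(n)$. Here $k(n)$ is any function computable in time polynomial in $n$ with $0\le k(n)\le2^{(\log n)^{1-\varepsilon}}$.
2. The factor $(\log n)^{1/2-\varepsilon}$ for zero forcing, PDS, or CPDS with any capacity, on bipartite graphs of maximum degree four.

*Proof.* Fix $\delta\le2^{-12/\varepsilon}$. Given a sufficiently large formula $\phi$, put
$$\lambda=\lceil\log|\phi|\rceil^{\lceil4/\varepsilon\rceil},\qquad n=2^\lambda,\qquad k=k(n),$$
$$L=\left\lfloor\frac{\lambda^{1-\varepsilon/2}}{\log(k+2)}\right\rfloor,\qquad g=(k+1)\sqrt L,\qquad t=\left\lceil\frac{\log g}{\log(1/\delta)}\right\rceil.$$
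The bound on $k$ implies that $L\to\infty$. Moreover, $\delta^t\le1/g$ and $8^t\le8g^{\varepsilon/4}$.

Apply Lemmas 7 and 9. Put $\alpha=B\Lambda\delta^t$ and $\alpha'=4BR(1+\ln L)/\sqrt L$, and define $z$ as in Lemma 10. Output $G_q$, with $q=0$ if $k=0$ and $q=\lceil z/k\rceil$ otherwise.

If $\phi$ is satisfiable, then $\alpha\ge1$. Using $R\le Ct\Lambda$ and $L\le g^2$, we obtain
$$\gamma_k(G_q)=O\!\left(m\alpha+\frac{m\alpha'}{k+1}\right)=O\!\left(mB\Lambda\,\frac{\log^2g}{g}\right).$$
If $\phi$ is unsatisfiable, then
$$\gamma_k(G_q)\ge\gamma_P(G_q)\ge\frac{mB\Lambda}{40\,g^{\varepsilon/4}}.$$
For large $\phi$, the quotient of these bounds is at least
$$g^{1-\varepsilon/2}=\Omega\bigl((k+1)^{1-\varepsilon}\lambda^{1/2-\varepsilon/2}\bigr),$$
which exceeds $2(k+1)^{1-\varepsilon}\lambda^{1/2-\varepsilon}$.

The graph has $|\phi|^{O(L\log g)}$ vertices. Since $\log g\le2\log(k+2)\log\lambda$ and $\log|\phi|\le\lambda^{\varepsilon/4}$, this number is $2^{o(\lambda)}$. Add a disjoint path to reach exactly $n$ vertices. This raises the optimum by one and reduces the quotient by a factor of at most two. The construction takes time $2^{O(\lambda^2)}$, which is quasi-polynomial in $|\phi|$. This proves part 1.

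For part 2, run the construction with $k=0$. The output is bipartite and has maximum degree at most four. The upper bound holds for $Z$ and the lower bound for $\gamma_P$, so both hold for every capacity. ∎

Since the theorem concerns the optimal value, it applies directly to relaxations.

**Corollary 1.** Assume $\mathrm{NP}\not\subseteq\mathrm{QP}$, and fix $k\ge0$ and $\varepsilon\in(0,1/2)$. No relaxation of CPDS with capacity $k$ whose value is computable in quasi-polynomial time has integrality gap $O((\log n)^{1/2-\varepsilon})$ on graphs of maximum degree four.

This covers every efficiently separable strengthening of the formulations based on forbidden propagation sets or on forts.

## 6 Conclusions and future work

With bounded capacity, an optimal solution is an acyclic flow with few endpoints. In planar networks such a flow can be recovered approximately by minimum cuts, with all errors charged to its endpoints. This gives the ratio $O((k+1)\log^2n)$. In general networks, the best achievable ratio must grow with the size of the network and almost linearly with the capacity, unless $\mathrm{NP}\subseteq\mathrm{QP}$.

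The two theorems do not match. The algorithm takes quasi-polynomial time and is not intended for direct implementation, and the reduction does not preserve planarity. It remains open whether the planar ratio can be attained in polynomial time, or reduced to a constant for fixed capacity. It is also open whether general networks admit a polylogarithmic ratio for fixed capacity. For that question, the main missing ingredient in our approach is a substitute for Lemma 4.
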